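# Eigenvector statistics in the bulk of the spectrum of directed random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metz and Neri computed the distribution of eigenvector components of sparse directed random graphs at the outlier and on the boundary of the spectrum. We determine this distribution, with proof, in the interior. We treat prescribed, bounded indegrees and outdegrees, all at least two. The weights are independent, can take either sign, and satisfy moment conditions met by Gaussians of any mean. After division by its median modulus, every eigenvector in a compact part of the bulk, either real or with eigenvalue away from the real axis, has asymptotically Gaussian components whose variances depend on the surrounding graph. The variances are the unique solution, up to scale, of a pair of cavity equations. The limiting distribution has finite moments of all orders, so its inverse participation ratio is finite throughout the bulk, even when it diverges at the boundary. In the high connectivity limit, for independent degrees obeying a moment bound, we obtain the distribution in closed form. It is of Porter–Thomas type if and only if both the indegrees and the outdegrees concentrate. These results do not exclude that $o(n)$ components carry a large share of the norm.

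*Introduction.* The response of an ecosystem or a neural network to a small perturbation is built from the right eigenvectors of a non-Hermitian interaction matrix [2,3]. When the interactions are sparse, one would like to know how large these vectors are on a given vertex, and which features of the graph decide this.

In Hermitian disordered systems, an extended eigenvector is usually pictured as Gaussian noise under an envelope set by the local environment [4]. At bounded degree, Backhausz and Szegedy proved Gaussianity for undirected random regular graphs [5]. There the envelope is constant, and their theorem allows the limiting variance to vanish.

For weighted directed graphs with prescribed degrees, Metz and Neri [1], building on [6], analysed a distributional equation for the components at the outlier and on the boundary. They found that the inverse participation ratio (IPR) diverges below a critical mean degree, and that only the outdegrees matter at high connectivity. Their equation treats the components at the out-neighbours of a vertex as independent. Taking its second moment shows that it has no nonzero centered solution of finite variance inside the spectrum.

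Rigorous work on directed graphs of bounded mean degree has addressed outlier eigenvectors [7], the eigenvalue distribution [8,9], the spectral edge [10], and qualitative properties of eigenvectors of regular digraphs of large degree [11]. Delocalization bounds are known for growing degrees [12,13], and Gaussian components for dense matrices [14]. None of these works gives the distribution of bulk eigenvector components at bounded degree.

In this Letter we determine that distribution for individual eigenvectors, under assumptions (A1)–(A3) below. We show that the transition in the IPR of the limiting distribution does not extend into the bulk. We also show that the universality classes in the bulk depend on the indegrees.

*Model set-up.* Let

$$A_{ij}=J_{ij}C_{ij}+D_i\delta_{ij},\qquad 1\le i,j\le n. \tag{1}$$

Here $C$ is the adjacency matrix of a uniformly random simple directed graph with given degrees $K_i^{\rm in},K_i^{\rm out}$, and $C_{ij}=1$ for a link from $i$ to $j$. Averages are written $\langle\cdot\rangle$. We assume:

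* **(A1)** All degrees lie in a fixed interval $[2,\Delta]$, and the $D_i$ lie in a compact set $\mathsf D\subset\mathbb R$. The empirical law of the marks $(K_i^{\rm in},K_i^{\rm out},D_i)$ converges to that of $(K^{\rm in},K^{\rm out},D)$. We put $c=\langle K^{\rm out}\rangle$.
* **(A2)** The weights are real, i.i.d. and independent of the graph. They have all positive moments, and $\langle|J|^{-\delta}\rangle<\infty$ for some $\delta>0$.
* **(A3)** Given $|J|$, both signs of $J$ have positive probability.

Ref. [1] has $\mathsf D=\{0\}$ and independent indegrees and outdegrees; we call this the *basic ensemble*. The choice $|J|=1$, $D_i=-K_i^{\rm out}$ gives signed Laplacians.

Seen from a uniform vertex, the graph converges to a random tree $T$. The root has the marks $(K^{\rm in},K^{\rm out},D)$. A vertex reached by following a link forwards has marks biased by $K^{\rm in}$, and one reached backwards has marks biased by $K^{\rm out}$. We write $|T|$ for this tree with the signs of the weights erased.

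*The bulk and the cavity equations.* Put $\rho=|\lambda-D|^2$. We define the bulk as the open set

$$\Omega=\Big\{\lambda\notin\mathsf D:\ \min_{0\le\theta\le1}M_\lambda(\theta)>1\Big\},\qquad M_\lambda(\theta)=\frac{\langle K^{\rm in}K^{\rm out}\rho^{-\theta}\rangle}{c}\,\langle|J|^{2\theta}\rangle . \tag{2}$$

For the basic ensemble, let $\tilde J=J/\sqrt{\langle J^2\rangle}$ and

$$\lambda_{\rm b}=\sqrt{c\langle J^2\rangle},\qquad c_{\rm b}=\langle\tilde J^4\rangle,\qquad c_*=\exp\langle\tilde J^2\log\tilde J^2\rangle\le c_{\rm b}. \tag{3}$$

If $c\ge c_*$, convexity of $M_\lambda$ gives $\Omega=\{0<|\lambda|<\lambda_{\rm b}\}$, the spectral disk of [1] without its centre. Otherwise $\Omega$ is a smaller punctured disk. Centered Gaussian weights have $c_*\approx2.07$ and $c_{\rm b}=3$.

For random variables $\hat u,\hat v$ with values in $(0,\infty)$, form

$$V_k=\sum_{a=1}^kJ_a^2\,\hat v_a,\qquad U_k=\sum_{a=1}^kJ_a'^{\,2}\,\hat u_a \tag{4}$$

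from independent copies. Consider the equations

$$\hat v\overset d=\frac1{U_{K^{\rm in}-1}+\rho/V_{K^{\rm out}}},\qquad \hat u\overset d=\frac1{V_{K^{\rm out}-1}+\rho/U_{K^{\rm in}}}, \tag{5}$$

with marks biased by $K^{\rm in}$ in the first and by $K^{\rm out}$ in the second. These are the cavity equations of Rogers and Pérez Castillo [15] with the regularizer set to zero. With unbiased marks, define

$$v=\frac1{U_{K^{\rm in}}+\rho/V_{K^{\rm out}}}. \tag{6}$$

**Theorem 1.** *Assume (A1) and (A2), and let $\lambda\in\Omega$. Then Eqs. (5) have a solution, unique up to $(\hat u,\hat v)\mapsto(s\hat u,\hat v/s)$. All positive moments of $\hat u,\hat v,v$ are finite. Moreover, $v$ is realized as a measurable function of $|T|$. Up to a deterministic normalization, it is the limit in probability, as $\eta\to0$, of the root entry of $[(A-\lambda)^*(A-\lambda)+\eta^2]^{-1}$ on $T$.*

*Distribution of the right eigenvector components.* Let $Z$ be independent of $T$, and either a standard circular complex Gaussian ($\gamma=1$) or a standard real Gaussian ($\gamma=2$). Scale $v$ so that $\sqrt v\,|Z|$ has median one, and let $P^\gamma_\lambda$ be the law of $(|T|,\sqrt v\,Z)$.

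For a vector $R$ and a uniform vertex $i$, let $P_R$ be the joint law of the unsigned graph rooted at $i$ and of $R_i/\operatorname{med}_j|R_j|$. Fix a metric ${\rm d}$ for local weak convergence.

**Theorem 2.** *Assume (A1)–(A3). Let $\mathsf K\subset\Omega$ be compact and $\varepsilon>0$. With probability tending to one, the following holds for all right eigenpairs $(\lambda,R)$ of $A$ with $\lambda\in\mathsf K$:*

* *if $|{\rm Im}\,\lambda|\ge\varepsilon$, then $\operatorname{med}|R_j|>0$ and ${\rm d}(P_R,P^1_\lambda)<\varepsilon$;*
* *if $\lambda$ and $R$ are real, then $\operatorname{med}|R_j|>0$ and ${\rm d}(P_R,P^2_\lambda)<\varepsilon$.*

In particular, for nonreal $\lambda\in\Omega$ the components have the limiting density

$$p_R(r|\lambda)=\Big\langle\frac1{\pi v}\,e^{-|r|^2/v}\Big\rangle . \tag{7}$$

The theorem also says where an eigenvector is large: eigenvectors with nearby eigenvalues share the envelope $\sqrt v$. Left eigenvectors are obtained by exchanging "in" and "out". The statement concerns whichever eigenvalues fall in $\mathsf K$; convergence of the eigenvalue distribution is neither used nor proved.

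The proof compares two inequalities. We add to $R$ a Gaussian vector that nearly solves the eigenvalue equation. A random graph can accommodate the resulting cloud of vectors only if the components in a typical row jointly carry enough information. A Brascamp–Lieb inequality bounds the same information from above. Its exponents are built from a doubly stochastic matrix supplied by Eqs. (5), and this makes the two bounds coincide. Almost every row is therefore a case of equality, and the cases of equality are Gaussian. The idea of combining an entropy inequality with Gaussian smoothing is due to [5].

*Inverse participation ratio.* As in [1], we compute the IPR from the moments of $p_R$:

$$\mathcal I(\lambda)=\frac{\langle|R|^4\rangle}{\langle|R|^2\rangle^2}=(\gamma+1)\frac{\langle v^2\rangle}{\langle v\rangle^2}. \tag{8}$$

By Theorem 2, this is the limit of the IPR of an individual eigenvector from which the $\epsilon n$ largest components have been removed, as $n\to\infty$ and then $\epsilon\to0$.

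**Corollary 3.** *Under (A1)–(A3), $\mathcal I(\lambda)<\infty$ for all $\lambda\in\Omega$. In the basic ensemble with $c\ge c_*$,*

$$\lim_{|\lambda|\uparrow\lambda_{\rm b}}\frac{\mathcal I(\lambda)}{\gamma+1}=\begin{cases}\dfrac{\langle(K^{\rm out})^2\rangle-c}{c\,(c-c_{\rm b})},&c>c_{\rm b},\\[2mm] \infty,&c\le c_{\rm b}.\end{cases} \tag{9}$$

Thus Eq. (8) continues the boundary formula of [1] into the disk, and the divergence for $c_*\le c\le c_{\rm b}$ occurs at the boundary circle and at no smaller positive radius. The reason is the bound $v\le1/U$. A large component must be cancelled in every row where it appears, and in the bulk this limits its size.

For regular graphs with $J=\pm1$ and $D=0$, the tree $|T|$ is deterministic. Hence $v$ is constant and $\mathcal I=\gamma+1$ throughout the bulk.

*Universality in the high connectivity limit.* We now let $c\to\infty$ after $n\to\infty$ in the basic ensemble. The weight distribution is fixed, and $\Delta$ may depend on $c$.

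**Theorem 4.** *Assume (A1)–(A3) for each $c$. Suppose that $K^{\rm in}/c$ and $K^{\rm out}/c$ converge in law to $\kappa_{\rm in}$ and $\kappa_{\rm out}$, and have bounded moments of some order $p>1$. Let $\lambda=z\lambda_{\rm b}$ with $0<|z|<1$, and normalize $\langle\hat v\rangle=1$. Then $v$ converges in law to*

$$\nu=\frac{\kappa_{\rm out}}{|z|^2+s\,\kappa_{\rm in}\kappa_{\rm out}},\qquad\text{where } s>0 \text{ is determined by }\ \langle\kappa_{\rm in}\,\nu\rangle=1. \tag{10}$$

*The limit $\sqrt\nu\,Z$ does not depend on the weights. It is Gaussian if and only if $\kappa_{\rm in}=\kappa_{\rm out}=1$ almost surely. Its IPR is finite if and only if $\langle\min(\kappa_{\rm out},1/\kappa_{\rm in})^2\rangle<\infty$.*

This covers suitably truncated Poisson and exponential degrees, as well as power laws whose limiting variance is infinite. It does not cover the Borel degrees of [1].

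| | Boundary, Ref. [1] | Bulk, Theorem 4 |
|---|---|---|
| Variance of a component | $\kappa_{\rm out}$ | $\nu$ of Eq. (10) |
| Porter–Thomas law | $\kappa_{\rm out}=1$ | $\kappa_{\rm out}=\kappa_{\rm in}=1$ |
| Finite IPR | $\langle\kappa_{\rm out}^2\rangle<\infty$ | $\langle\min(\kappa_{\rm out},1/\kappa_{\rm in})^2\rangle<\infty$ |

TABLE I. Limiting distributions at high connectivity.

Table I shows two differences from the boundary. Indegree fluctuations alone destroy Porter–Thomas statistics in the bulk. Conversely, vertices of large outdegree make the IPR diverge only if enough of them also have small indegree.

*Conclusions.* Under (A1)–(A3), Eqs. (5)–(7) give the statistics of individual bulk eigenvectors at finite connectivity. Three questions are left open. We do not control the $o(n)$ largest components, so convergence of the untrimmed IPR is not proved. We do not treat degrees zero and one, or unbounded degrees. Finally, without (A3), for instance on unweighted graphs, the proof gives a possibly degenerate Gaussian with the same envelope, plus a shift that is a function of the tree. We have not excluded this shift.

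---

# Supplemental material

## S1. INTRODUCTION

Section S2 sets up messages and Gaussian noise on the tree. Sections S3 and S4 prove Theorems 1 and 2. Sections S5 and S6 prove Corollary 3 and Theorem 4. We write $h$ for differential entropy, $I$ for mutual information and ${\rm KL}$ for relative entropy. The constant $C$ may change from line to line.

## S2. MESSAGES ON THE LIMITING TREE

### A. Rows, columns and messages

We generate the graph by matching numbered out-stubs to numbered in-stubs uniformly, with the weights attached to the out-stubs. The result is simple with probability bounded away from zero. Events of probability tending to one therefore keep this property for simple graphs. Stub numbers are retained in $T$, whose root is $o$.

Let $H=A-\lambda$ and $a_{ij}=|H_{ij}|^2$. Let $\partial i$ consist of $i$ and its out-neighbours. Joining row $i$ to the columns $j\in\partial i$ turns $T$ into a bipartite tree with all degrees at least three. The tree $T$ is unimodular [16], so for integrable $f$ we have the mass transport identity

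$$\Big\langle\sum_{j\in\partial o}f(o,j)\Big\rangle=\Big\langle\sum_{i:\,o\in\partial i}f(i,o)\Big\rangle. \tag{S1}$$

For $\eta\ge0$, consider positive messages $v_{j\to i}$ from columns to rows and $u_{i\to j}$ from rows to columns, with

$$\frac1{v_{j\to i}}=\eta+\sum_{k\ne i}a_{kj}u_{k\to j},\qquad \frac1{u_{i\to j}}=\eta+\sum_{k\ne j}a_{ik}v_{k\to i}. \tag{S2}$$

Define $v_j$ and $u_i$ by the same formulas with no term omitted. Put

$$m_{ij}=\frac{a_{ij}u_{i\to j}v_{j\to i}}{1+a_{ij}u_{i\to j}v_{j\to i}}=a_{ij}v_{j\to i}u_i=a_{ij}u_{i\to j}v_j .$$

Then

$$v_j=(1-m_{ij})v_{j\to i},\qquad m_{ij}(1-m_{ij})=a_{ij}u_iv_j, \tag{S3}$$

$$\sum_jm_{ij}=1-\eta u_i,\qquad\sum_im_{ij}=1-\eta v_j. \tag{S4}$$

Eliminating the messages on the diagonal edges gives Eqs. (5) and (6), with $\eta$ added to each $U_k$ and $V_k$. We call a distributional solution an *$\eta$-solution*.

An $\eta$-solution defines a random field of messages on $T$. Place independent samples on the links entering a ball, propagate them by (S2), and apply Kolmogorov's extension theorem. Seen from a link, the field is generated by two independent branches with their inward messages, whichever endpoint is the root. It is therefore unimodular. In particular, (S1) and (S4) give

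$$\langle\eta u_o\rangle=\langle\eta v_o\rangle. \tag{S5}$$

The rescaling $(u,v)\mapsto(su,v/s)$ preserves $m$. It replaces $\eta$ by $\eta s$ in $U$ and by $\eta/s$ in $V$.

### B. Gaussian noise

For large $L$, the links with $|J|>L$ form finite clusters. The Hermitization $\left(\begin{smallmatrix}0&H\\H^*&0\end{smallmatrix}\right)$ is thus a bounded operator plus a direct sum of finite blocks. It is essentially self-adjoint on finitely supported vectors, so its resolvent entries are continuous under local convergence, as in [17].

For $\eta>0$, let $W$ be the centered circular Gaussian field with covariance $\eta(H^*H+\eta^2)^{-1}$. Let $v_{j\to i}$ be the $j$th diagonal entry of this operator after deleting row $i$. Define $u_{i\to j}$ in the same way from $H^*$.

Schur's formula gives (S2), so these messages form an $\eta$-solution. They depend only on $|T|$, since diagonal unitaries remove all phases on a tree. The variance of $W_j$ is $v_j$. Deleting row $i$ disconnects its columns, so the density of $W_{\partial i}$ is proportional to

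$$\exp\Big(-\sum_{j\in\partial i}\frac{|y_j|^2}{v_{j\to i}}-\frac{|(Hy)_i|^2}\eta\Big). \tag{S6}$$

**Lemma S1.** *Suppose that $n\times n$ matrices $H_n$ converge locally to $H$ and that ${\rm tr}\,H_n^*H_n=O(n)$. Let $w$ be circular Gaussian with covariance $\eta(H_n^*H_n+\eta^2)^{-1}$. Then, with the entropies on the right computed for fixed $T$,*

$$\frac{h(w)}n\to\Big\langle h(W_{\partial o})-\sum_{j\in\partial o\setminus o}h(W_j)\Big\rangle. \tag{S7}$$

*Proof.* The covariance in (S6) has determinant $\eta u_i\prod_jv_{j\to i}$. By (S3), the right side of (S7) is $\log(\pi e\eta)-B(\eta)$, where

$$B(\eta)=\Big\langle-\log u_o-\log v_o+\sum_j\log(1-m_{oj})\Big\rangle .$$

By the spectral theorem, the logarithm of each message has $\eta$-derivative at most $1/\eta$ in modulus. We may therefore differentiate under the average, using

$$(-\log u_i)'=u_i+\sum_jm_{ij}(\log v_{j\to i})',\qquad(-\log v_j)'=v_j+\sum_im_{ij}(\log u_{i\to j})',$$

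$$(\log(1-m_{ij}))'=-m_{ij}(\log u_{i\to j}+\log v_{j\to i})'.$$

Equations (S1) and (S5) give $B'=2\langle v_o\rangle$. All messages are at most $1/\eta$, so $B(\eta)-2\log\eta\to0$ as $\eta\to\infty$. On the other hand,

$$\frac1n\log\det(H_n^*H_n+\eta^2)=2\log\eta+2\int_\eta^\infty\Big(\frac1t-\frac tn{\rm tr}(H_n^*H_n+t^2)^{-1}\Big)dt.$$

The integrand lies in $[0,C/t^3]$ and converges to $1/t-B'(t)/2$. The left side thus converges to $B(\eta)$, which proves (S7). ∎

## S3. SOLUTION OF THE CAVITY EQUATIONS

### A. The messages have a single scale

For unweighted Poisson graphs, nondegeneracy of the messages as $\eta\to0$ is proved in [10]. We need the following two-sided statement.

**Lemma S2.** *Let $\lambda_k\to\lambda\notin\mathsf D$ and $0\le\eta_k\to0$. Take $\eta_k$-solutions at $\lambda_k$, with medians $\bar u,\bar v$. Along a subsequence $\eta\bar v\to0$, and one of the following holds.*

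*(a) We have $\eta/\bar v\to0$, and $\bar v\hat u$ and $\hat v/\bar v$ converge in law to a solution of Eqs. (5) at $\lambda$.*

*(b) We have $\bar v\hat u\to0$ in probability, and $\hat v/\bar v$ converges in law to some $v_*\in(0,\infty)$. For a constant $\eta_*=\lim\eta/\bar v\ge0$, and with marks biased by $K^{\rm in}$,*

$$v_*\overset d=\rho^{-1}\Big(\eta_*+\sum_{a=1}^{K^{\rm out}}J_a^2v_{*a}\Big). \tag{S8}$$

*If $\lambda\in\Omega$, then (a) holds.*

*Proof. Step 1: $\hat v/\bar v$ is tight in $(0,\infty)$.* Suppose not. Along a subsequence there are $\epsilon>0$ and levels with $s^+/s^-\to\infty$ such that $\mathbb P(\hat v\le s^-)\ge\epsilon$ and $\mathbb P(\hat v\ge s^+)\ge\epsilon$.

Divide $[s^-,s^+]$ into a diverging number of intervals, each with a diverging ratio of endpoints. One of them has vanishing probability for both $\hat v$ and $1/\hat u$. Let $s$ be its geometric midpoint. When $\eta>0$, we have $\hat v\le1/\eta$, and (S2) shows that $\hat v/\eta$ is bounded below in probability. Hence $\eta s\to0$ and $\eta/s\to0$.

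Rescale by $s$ and take a joint weak limit of the tree, the messages and $m$. In the limit all messages lie in $\{0,\infty\}$, Eq. (S2) holds with $\eta=0$, and distinct branches are independent. Moreover $p=\mathbb P(\hat v=\infty)\in(0,1)$.

Call a row *heavy* if it receives at least two infinite messages. Call a column *heavy* if all messages that it receives vanish. A heavy row sends only zero messages. Its entries $m_{ij}$ sum to one over the columns with $v_{j\to i}=\infty$, and these columns are heavy. Column sums of $m$ are at most one, so (S1) gives

$$\mathbb P(\text{row }o\text{ is heavy})\le\mathbb P(\text{column }o\text{ is heavy}).$$

If column $o$ is heavy, then $U=0$ and $V=\infty$ at $o$. Row $o$ then receives infinite messages from column $o$ and from an out-neighbour, so it is heavy. The two events therefore coincide almost surely.

If two out-neighbours send $\hat v=\infty$ and an in-neighbour sends $\hat u=\infty$, the row is heavy and the column is not. Independence and $p>0$ thus force $\hat u=0$ almost surely. But then $\hat v=V/\rho$, so $p\ge1-(1-p)^2$. This contradicts $0<p<1$. By symmetry, $\hat u/\bar u$ is also tight in $(0,\infty)$.

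*Step 2: the alternatives.* Since $K^{\rm in}\ge2$, we have $\hat v\le1/(J_1'^{\,2}\hat u_1)$ in Eq. (5). Hence $\bar u\bar v$ is bounded.

Suppose that $\eta\bar v$ stays away from zero. Then $\bar u=O(\eta)$, and both $U$ and $1/V$ are $O(\eta)$ in probability. It follows that $\eta v_o$ is bounded below in probability, while $\eta u_o\le\min(1,\eta U/\rho)\to0$. This contradicts (S5). Thus $\eta\bar v\to0$, and likewise $\eta\bar u\to0$.

Pass to a subsequence along which $\bar u\bar v$, the bounded ratio $\eta/\bar v$, and the normalized laws converge. A positive limit of $\bar u\bar v$ gives (a), and a zero limit gives (b).

*Step 3: (b) is impossible in $\Omega$.* We use the branching argument of [18]. By iteration of (S8), $v_*$ stochastically dominates $\sum\Pi\,v_{*}'$. The sum is over forward paths of any fixed length, $\Pi$ is the product of the factors $J^2/\rho$ along a path, and the $v_*'$ are independent copies of $v_*$.

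Let $\theta$ minimize $\phi=\log M_\lambda$ on $[0,1]$, and put $\psi=\phi'(\theta)$. Then $\phi(\theta)>0$ and $\theta\psi\le0\le(1-\theta)\psi$. Let $N$ be the expected number of paths of length $\ell$ with $\Pi\ge y:=e^{\ell(\psi-\epsilon)}$. Tilting the steps by $\theta$ and applying the law of large numbers gives, for large $\ell$,

$$N\ge\tfrac12e^{\ell(\phi(\theta)-\theta\psi-\epsilon)}.$$

We can therefore choose $\epsilon$ and $\ell$ so that $N>1$ and $Ny>1$. Concatenating such paths yields a branching process with bounded offspring and mean $N$. With positive probability its $k$th generation has size of order $N^k$. On that event the sum at depth $k\ell$ grows at least like $(Ny)^k$. This contradicts $v_*<\infty$. ∎

### B. Moments

**Lemma S3.** *Consider rescaled solutions with both regularizers at most one, with $\lambda$ in a compact subset of $\mathbb C\setminus\mathsf D$, and with $\hat u,\hat v$ tight in $(0,\infty)$. Then each positive moment of $\hat u$ and $\hat v$, and some negative moment, is uniformly bounded.*

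*Proof.* Put $F(t)=\mathbb P(\hat v>t)+\mathbb P(\hat u>t)$ and $G(t)=\mathbb P(\hat v<1/t)+\mathbb P(\hat u<1/t)$. Let $t$ be large and $t'=t^{0.9}$. By (A2), all squared weights in Eqs. (5) lie in $[t^{-0.05},t^{0.05}]$, except with probability $Ct^{-\delta_1}$ for some $\delta_1>0$.

On that event, $\hat v>t$ requires $\hat v_a>t'$ for some $a$, and also $\hat u_1<1/t'$. Similarly, $\hat v<1/t$ requires either that both $\hat v_1,\hat v_2<1/t'$, or that $\hat u_a>t'$ for some $a$. The same holds with $u$ and $v$ exchanged. Hence

$$F(t)\le CF(t')G(t')+Ct^{-\delta_1},\qquad G(t)\le CG(t')^2+CF(t')+Ct^{-\delta_1}.$$

Substituting the first bound into the second shows that $E=F+G$ satisfies

$$E(t)\le C_1E(t^{3/4})^2+C_1t^{-\delta_2}$$

for some $\delta_2>0$. By tightness, choose a large $t_0$ with $E(t_0)\le1/(4C_1)$. Then choose $0<\zeta\le\delta_2/2$ with $t_0^\zeta\le2$. Induction along $t_{k+1}=t_k^{4/3}$ gives $E(t_k)\le t_k^{-\zeta}/(2C_1)$. Small positive and negative moments are therefore bounded.

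Finally, $\hat v^{\,q+\epsilon}\le(V/\rho)^q(J_1'^{\,2}\hat u_1)^{-\epsilon}$, and the two factors are independent. For a fixed small $\epsilon$ this gives $\langle\hat v^{\,q+\epsilon}\rangle\le C_q(1+\langle\hat v^{\,q}\rangle)$. Iteration bounds every positive moment. The argument for $\hat u$ is the same. ∎

### C. Uniqueness

**Lemma S4.** *Two solutions of Eqs. (5) at the same $\lambda\notin\mathsf D$ differ by a rescaling. The field of a solution is a measurable function of the tree.*

*Proof.* We use the concavity of the Bethe entropy [19],

$$\Phi(m)=\sum_j\big[-m_j\log m_j+(1-m_j)\log(1-m_j)\big].$$

We first check that it is strict on an open simplex with at least three coordinates. For $\sum_jx_j=0$, minus the Hessian is

$$Q(x)=\sum_j\frac{1-2m_j}{m_j(1-m_j)}x_j^2 .$$

If all $m_j\le1/2$, at most one coefficient vanishes, so $Q(x)>0$ for $x\neq0$. Suppose that $m_1>1/2$. The function $f(t)=t(1-t)/(1-2t)$ is strictly superadditive on $(0,1/2)$. By Cauchy–Schwarz,

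$$x_1^2\le\sum_{j>1}f(m_j)\sum_{j>1}\frac{x_j^2}{f(m_j)}<f(1-m_1)\sum_{j>1}\frac{x_j^2}{f(m_j)},$$

which again says that $Q(x)>0$.

Now sample the fields of two solutions independently given $T$, and mark the second by a prime. The pair still has independent branches and is unimodular. Both $m$ and $m'$ are doubly stochastic. Since $\partial_j\Phi=-\log[m_j(1-m_j)]-2$, strict concavity and (S3) give

$$\sum_j(m_{oj}-m'_{oj})\log(v_j/v'_j)\ge0,$$

with equality only if the two rows agree. The logarithms are integrable by Lemma S3. By (S1) and the column sums, the left side has mean zero. Hence $m=m'$.

By (S3), all the ratios $v_j/v_j'$, $v_{j\to i}/v'_{j\to i}$ and $u_i'/u_i$ then equal a single number. The message ratios from two different branches are independent, so this number is deterministic.

For two copies of one solution the number must be one. Conditionally independent copies of the field thus coincide, and the field is a function of the tree. ∎

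*Proof of Theorem 1.* Apply Lemma S2 to the resolvent solutions of Sec. S2 B. This gives existence. Lemmas S3 and S4 give the moments and uniqueness.

Along the subsequence, the rescaled fields converge in law jointly with $T$ to a function of $T$. They therefore converge in probability, and the limit depends only on $|T|$. If the scale is fixed by the median of $\sqrt{v_o}\,|Z|$, all subsequential limits agree. ∎

We record two consequences. First, by Lemma S3, the logarithms of the rescaled $v_j$ and $v_{j\to o}$, for $j\in\partial o$, converge in $L^1$ as $\eta\to0$. Second, the same argument with $\eta_k=0$ shows that $P_\lambda^\gamma$ is continuous in $\lambda\in\Omega$.

## S4. THE DISTRIBUTION OF EIGENVECTOR COMPONENTS

### A. Three properties of the random graph

Each of the following holds with probability tending to one.

**(G1)** The empirical law of rooted neighbourhoods is within $o(1)$ of the law of $T$. Also, $\sum_{\rm links}(J^2+|J|^{-\delta})\le Cn$. These are the usual local convergence and law of large numbers.

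**(G2)** Let $\epsilon_1=1/(20(\Delta+1))$. There is $\epsilon_0>0$ such that every set of $k\le\epsilon_0n$ vertices spans at most $(1+\epsilon_1)k$ links.

Indeed, the expected number of exceptions of size $k$ is at most

$$\binom nk2^{\Delta k}(\Delta k/n)^{(1+\epsilon_1)k}\le\big[C(k/n)^{\epsilon_1}\big]^k,$$

and these bounds sum to $o(1)$ when $\epsilon_0$ is small.

The third property is a counting bound. It uses a colouring of stubs in the manner of [20]. Fix $r$. Round $D$ and $|J|$ using finite partitions into continuity sets, which refine to the Borel sets as $r\to\infty$.

For a stub $e$ at vertex $i$, let $\tau_0(e)$ record its direction and number, the degrees of $i$, and the rounded values of $D_i$ and of the absolute weights on the out-stubs of $i$. Writing $\bar f$ for the partner of a stub $f$, put

$$\tau_{k+1}(e)=\big(\tau_0(e),\,(\tau_k(\bar f))_{f\ne e\text{ at }i}\big).$$

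The *colour* of a link, and of both its stubs, is the pair of values of $\tau_r$ at its out-stub and its in-stub. By induction on $k\le r$, any rematching that respects colours leaves every $\tau_k$ unchanged. Given the weights and all stub colours, the matching is therefore uniform within each colour, independently for different colours.

Let $\omega_i$ list the colours of the stubs at $i$ and the signs of its outgoing weights. Let $\mu_0$ be the probability density $\pi^{-1}(1+|y|^2)^{-2}$ on $\mathbb C$. Partition $\mathbb C$ into finitely many rectangles, possibly unbounded.

The *profile* $q$ of $y\in\mathbb C^n$ is the empirical law, over $i$, of $\omega_i$, the cell of $y_i$, and the cells of $y$ at the ordered out-neighbours of $i$. Let $q_\chi$ be the law of the cell at the head of a link of colour $\chi$. If $\chi_a$ denotes the colour of out-stub $a$ in $\omega$, put

$$q^\circ(\omega,y_0,y_1,\dots)=q(\omega)\,\mu_0(y_0)\prod_aq_{\chi_a}(y_a),\qquad \mathcal J(q)={\rm KL}(q\|q^\circ).$$

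**(G3)** For fixed $r$ and a fixed partition, every profile $q$ satisfies

$$\mu_0^{\otimes n}\{y:\ y\text{ has profile }q\}\le n^Ce^{-n\mathcal J(q)}. \tag{S9}$$

To prove this, condition on weights and colours. The laws $q_\chi$ are then determined by $y$, whatever the matching. The cells read by the out-stubs of colour $\chi$ form a uniform arrangement with empirical law $q_\chi$. This is an i.i.d. sample from $q_\chi$ conditioned on its empirical law, an event of probability at least $n^{-C}$.

The expected left side of (S9) is thus at most $n^C$ times the probability that independent samples from $q^\circ(\cdot|\omega_i)$, $i\le n$, have profile $q$. By the multinomial bound, this probability is at most $e^{-n\mathcal J(q)}$. There are polynomially many profiles, so Markov's inequality proves (G3).

Suppose now that Theorem 2 fails. A diagonal argument gives a deterministic sequence of simple weighted graphs with violating eigenpairs $(\lambda_n,x)$, where $\lambda_n\to\lambda\in\Omega$. These graphs satisfy (G1) and (G2). They eventually satisfy (G3) for each $r$ and each member of a fixed sequence of partitions refining to the Borel sets. We fix this sequence for the rest of the section and write $H_n=A-\lambda_n$.

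### B. The scale of an eigenvector

**Lemma S5.** *Let $\epsilon_2=\epsilon_0/(\Delta+2)$. The vector $x$ can be scaled so that at least $\epsilon_2n$ entries have modulus at least one, and $\sum_j\log^2(1+|x_j|)\le Cn$.*

*Proof.* Call a row $\Lambda$-bad if the sum of the moduli of its entries exceeds $\Lambda$ times its smallest nonzero modulus. By (G1), the number $b$ of such rows is at most $Cn\Lambda^{-\delta_3}$ for some $\delta_3>0$.

Put $S(t)=\{j:|x_j|>t\}$, $S=S(t)$ and $S'=S(t/\Lambda)$, and assume that $|S'|\le\epsilon_2n$. Let $N$ be the set of rows that meet $S$ and are not bad. Since $H_nx=0$, each row in $N$ meets $S'$ at least twice. Each column lies in at least three rows. The number $E$ of nonzero entries in $N\times S'$ therefore satisfies

$$E\ge2|N|,\qquad E\ge3|S|-(\Delta+1)b.$$

Exactly $|N\cap S'|$ of these entries are diagonal, and $|N|\le(\Delta+1)|S|$. Applying (G2) to $N\cup S'$ gives $E\le(1+\epsilon_1)(|N|+|S'|)$. Comparison with the average of the two lower bounds yields

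$$|S(t)|\le\tfrac34|S(t/\Lambda)|+\Delta b. \tag{S10}$$

Take $t=0$ and $\Lambda$ so large that $b=0$. Since $x\ne0$, this shows that $x$ has more than $\epsilon_2n$ nonzero entries.

Scale the $\lceil\epsilon_2n\rceil$-th largest modulus to one. Applying (S10) between the consecutive levels $e^{k^2}$, $k\ge0$, gives $|S(e^{k^2})|\le Cne^{-\delta_4k}$ for some $\delta_4>0$. The logarithmic moment bound follows. ∎

Along a subsequence, the graph decorated by $x$ converges locally to a unimodular pair $(T,X)$ with

$$HX=0,\qquad\mathbb P(X_o\ne0)>0,\qquad\langle\log(1+|X_o|)\rangle<\infty .$$

Let $\mathcal F$ be generated by $|T|$. Let $\mathcal G$ be generated by $\mathcal F$ and the signs of the weights in row $o$. By unimodularity, the conditional law of $X_j$ given $\mathcal F$ is a fixed function of $|T|$ rerooted at $j$.

### C. A lower bound on the information in a row

From now on $u,v,m$ refer to the solution in Theorem 1, unless $\eta>0$ is specified. Let the $Z_j$ be independent standard complex Gaussians. Define the random variables

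* $I_j=I(X_j;X_j+\sqrt{v_j}Z_j)$, under the conditional law given $\mathcal F$;
* $I_j'$, the same information under the conditional law given $\mathcal G$;
* $I_\partial=I\big(X_{\partial o};(X_j+\sqrt{v_{j\to o}}Z_j)_{j\in\partial o}\big)$, under the conditional law given $\mathcal G$.

They have finite means. This follows from $h(Y)\le-\langle\log\mu_0(Y)\rangle$ and the logarithmic moments of $X$ and of the messages.

**Lemma S6.** $\ \langle I_\partial\rangle\ge\big\langle\sum_{j\in\partial o\setminus o}I_j\big\rangle$.

*Proof.* Fix $\eta,\sigma>0$ and let $y=x+\sigma w$, with $w$ as in Lemma S1. The mean empirical local law of $y$ converges to that of $Y=X+\sigma W$, where $W$ is independent of $X$ given $T$. The covariance of $w$ is at most $1/\eta$. By the Gaussian Poincaré inequality, empirical averages of local Lipschitz functions have variance $O(1/n)$. Hence the profile of $y$ converges in probability to the corresponding law $q$ of $Y$.

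For any event $\mathcal E$,

$${\rm KL}({\rm law}(y)\|\mu_0^{\otimes n})\ge-\mathbb P(y\in\mathcal E)\log\mu_0^{\otimes n}(\mathcal E)-\log2 .$$

Let $\mathcal E$ be the event that the profile is close to $q$. Then (G3) and lower semicontinuity give

$$\liminf_n n^{-1}{\rm KL}({\rm law}(y)\|\mu_0^{\otimes n})\ge\mathcal J(q).$$

As $r\to\infty$, the type $\omega_o$ generates $\mathcal G$, and the colour of each link leaving $o$ generates $\mathcal F$. Apply martingale convergence and Fatou's lemma, and then refine the partition of $\mathbb C$. This gives

$$\liminf_n\frac1n{\rm KL}({\rm law}(y)\|\mu_0^{\otimes n})\ge\Big\langle{\rm KL}\Big({\rm law}(Y_{\partial o}|\mathcal G)\,\Big\|\,\mu_0\otimes\bigotimes_{j\in\partial o\setminus o}{\rm law}(Y_j|\mathcal F)\Big)\Big\rangle .$$

The terms containing $\log\mu_0$ cancel, by the uniform integrability in Lemma S5. Since $h(y)=h(\sigma w)$, what remains is

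$$\lim_n\frac{h(\sigma w)}n\le\Big\langle h(Y_{\partial o}|\mathcal G)-\sum_{j\in\partial o\setminus o}h(Y_j|\mathcal F)\Big\rangle .$$

The law (S6) of $W_{\partial o}$ is $\mathcal G$-measurable, and the variance of $W_j$ is $\mathcal F$-measurable. Subtracting (S7), which also holds after multiplication of the noise by $\sigma$, therefore yields

$$\big\langle I(X_{\partial o};Y_{\partial o}|\mathcal G)\big\rangle\ge\Big\langle\sum_{j\in\partial o\setminus o}I(X_j;Y_j|\mathcal F)\Big\rangle. \tag{S11}$$

If the input of a Gaussian channel lies in a subspace, the information depends only on the restriction of the precision form to that subspace. Here $(HX)_o=0$, so the last term in (S6) can be dropped. The noise on the left of (S11) may thus be replaced by independent noises whose variances are $\sigma^2$ times the messages $v_{j\to o}$ at regularizer $\eta$.

For $\ell$ independent complex noises, the information is decreasing in each variance. Multiplying all variances by $t\ge1$ lowers it by at most $\ell\log t$, because the output entropy increases. It is therefore Lipschitz in the logarithms of the variances.

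Choose $\sigma^2$ to be the normalization in the proof of Theorem 1, and let $\eta\to0$. The logarithms of the variances converge in $L^1$, so (S11) gives the lemma. ∎

### D. An upper bound and its equality case

The next inequality is a case of the entropic Brascamp–Lieb inequality [21]. We prove it by the estimation method of [22], which also identifies the equality case.

**Lemma S7.** *Let $m_1,\dots,m_\ell>0$ sum to one, with $\ell\ge3$, and let $E=\{z\in\mathbb C^\ell:\sum_j\sqrt{m_j}z_j=0\}$. Let $g$ be a standard complex Gaussian on $E$. Let $z\in E$ be independent of $g$, with $\langle\log(1+|z|)\rangle<\infty$. Then*

$$I(z;z+g)\le\sum_j(1-m_j)\,I(z_j;z_j+g_j).$$

*If equality holds, then $z$ is Gaussian, and there are $\alpha\ge0$ and $\beta\in\mathbb C$ such that, for all $j$,*

$$\langle|z_j-\langle z_j\rangle|^2\rangle=\alpha(1-m_j),\qquad\langle(z_j-\langle z_j\rangle)^2\rangle=\beta(1-m_j).$$

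*Proof.* Put $y=z+\sqrt t\,g$, and let ${\rm mmse}(g_j|\cdot)$ be the mean squared error of the conditional expectation of $g_j$. The variance of $g_j$ is $1-m_j$. The information–estimation identity [22] states that

$$I(z;z+g)=\int_1^\infty\sum_j{\rm mmse}(g_j|y)\frac{dt}t,\qquad(1-m_j)I(z_j;z_j+g_j)=\int_1^\infty{\rm mmse}(g_j|y_j)\frac{dt}t .$$

On finite intervals of $t$, the identity extends from bounded $z$ by truncation. Indeed, the laws of $(g,y)$ converge in total variation, so the errors converge. The entropies converge because the densities are bounded and $\log(1+|y|)$ is uniformly integrable. The same reasoning, applied to $z/\sqrt t+g$, shows that the informations vanish as $t\to\infty$.

Observing $y$ cannot give a larger error than observing $y_j$, which proves the inequality.

In the equality case there is a $t$ such that $\mathbb E[g_j|y]=\varphi_j(y_j)$ for all $j$, with smooth $\varphi_j$. The density of $y$ is positive on $E$ and $g\in E$, so

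$$\sum_j\sqrt{m_j}\,\varphi_j(y_j)=0\qquad\text{for all }y\in E.$$

Differentiating within $E$ shows that the real Jacobians of $\varphi_j$ at $y_j$ and of $\varphi_k$ at $y_k$ agree. Since $\ell\ge3$, the coordinates $y_j$ and $y_k$ vary freely. All the $\varphi_j$ are therefore affine, with the same real-linear part.

The gradient of the log-density of $y$ is a negative constant times $\mathbb E[g|y]$. Hence $y$ is Gaussian with covariance $\Gamma\otimes P$. Here $\Gamma$ is a real $2\times2$ matrix and $P$ is the projection of $\mathbb R^\ell$ orthogonal to $(\sqrt{m_j})_j$. Dividing characteristic functions shows that $z$ is Gaussian with a covariance of the same form. Finally, $P_{jj}=1-m_j$. ∎

### E. Proof of Theorem 2

*The bounds coincide.* Condition on $\mathcal G$ and put

$$z_j=\frac{H_{oj}}{|H_{oj}|}\frac{X_j}{\sqrt{v_{j\to o}}},\qquad j\in\partial o .$$

Since $m_{oj}=a_{oj}v_{j\to o}u_o$, the equation $(HX)_o=0$ says that $\sum_j\sqrt{m_{oj}}\,z_j=0$. Noise orthogonal to this subspace carries no information, so $I(z;z+g)=I_\partial$. By (S3), $I(z_j;z_j+g_j)=I_j'$. Lemmas S6 and S7, and the fact that conditioning lowers entropy, give

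$$\Big\langle\sum_{j\in\partial o\setminus o}I_j\Big\rangle\le\langle I_\partial\rangle\le\Big\langle\sum_{j\in\partial o}(1-m_{oj})I_j'\Big\rangle\le\Big\langle\sum_{j\in\partial o}(1-m_{oj})I_j\Big\rangle . \tag{S12}$$

Column $o$ lies in $K^{\rm in}+1$ rows, and its entries of $m$ sum to one. By (S1), both ends of (S12) equal $\langle K^{\rm in}I_o\rangle$. All three inequalities are therefore equalities.

Equality in the last one means that $X_j+\sqrt{v_j}Z_j$ is independent of the signs in row $o$ given $\mathcal F$. Dividing characteristic functions gives the same for $X_j$. Equality in the middle one then shows that $X_j$ is Gaussian given $\mathcal F$.

Write $\xi_j$, $\alpha_jv_j$ and $\beta_jv_j$ for the conditional means of $X_j$, $|X_j-\xi_j|^2$ and $(X_j-\xi_j)^2$. The weights are real, so Lemma S7 gives, for each out-neighbour $j$ of $o$,

$$\alpha_j=\alpha_o,\qquad\beta_j=\beta_o\,\frac{(\lambda-D_o)^2}{|\lambda-D_o|^2}. \tag{S13}$$

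*The factors $\alpha$ and $\beta$ are constants.* By (S13) and unimodularity, each takes equal values at any two out-neighbours of a vertex.

Start from the tree rooted at a link. Alternately pass to the next link with the same tail and to the next link with the same head, in the cyclic order of the stubs. These moves are bijections of the links, so they preserve the law of the link-rooted tree. They also preserve the values of $\alpha$ and $\beta$ at the head.

All degrees are at least two, so the walk never backtracks. Neighbourhoods of fixed radius around its first and last links are independent once it is long enough. Approximation by local functions now shows that every bounded function of $\alpha$ or $\beta$ has variance zero.

If $\lambda\notin\mathbb R$, the phase in (S13) differs from one, and hence $\beta=0$.

*The mean vanishes.* This is the only step that uses (A3). The conditional means do not depend on the signs in row $o$, and every sign pattern has positive probability given $\mathcal F$. Thus

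$$(\lambda-D_o)\,\xi_o=\sum_{j\in\partial o\setminus o}\pm|J_{oj}|\,\xi_j$$

for all choices of signs. Averaging over these choices gives $\xi_o=0$. Since $\mathbb P(X_o\ne0)>0$, it follows that $\alpha>0$.

Given $|T|$, the variable $X_o$ is therefore distributed as $\sqrt{\alpha v_o}\,Z$. Here $Z$ is circular if $\lambda\notin\mathbb R$, and real if the vectors $x$ are real. The distribution function of $|X_o|$ is continuous and strictly increasing on $[0,\infty)$, so the empirical medians converge to its positive median. Hence $P_x\to P_\lambda^\gamma$.

Since also $P_{\lambda_n}^\gamma\to P^\gamma_\lambda$, the eigenpairs cannot violate Theorem 2 for large $n$. This is the required contradiction. ∎

## S5. THE INVERSE PARTICIPATION RATIO

*Proof of Corollary 3.* Finiteness follows from Theorem 1. Now consider the basic ensemble and let $|\lambda|\uparrow\lambda_{\rm b}$.

Equations (5) have no solution at $|\lambda|=\lambda_{\rm b}$. A solution would have finite mean by Lemma S3, and then

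$$\langle\hat v\rangle<\langle V_{K^{\rm out}}\rangle/\lambda_{\rm b}^2=\langle\hat v\rangle .$$

Every sequence therefore has a subsequence in case (b) of Lemma S2, with $\eta_*=0$. With the normalization $\bar v=1$, both $\hat v$ and $v$ converge in law to a positive solution of

$$v_*\overset d=\lambda_{\rm b}^{-2}\sum_{a=1}^{K^{\rm out}}J_a^2v_{*a}.$$

If $\langle v_*^2\rangle<\infty$, squaring gives

$$\Big(1-\frac{c_{\rm b}}c\Big)\langle v_*^2\rangle=\frac{\langle(K^{\rm out})^2\rangle-c}{c^2}\,\langle v_*\rangle^2. \tag{S14}$$

For $c\le c_{\rm b}$ this is impossible, so $\langle v_*^2\rangle=\infty$. If $\langle v^2\rangle/\langle v\rangle^2$ stayed bounded, the Paley–Zygmund inequality and tightness would bound $\langle v\rangle$, and hence $\langle v^2\rangle$. This contradicts Fatou's lemma.

For $c>c_{\rm b}$, choose $q>2$ with $M_{\lambda_{\rm b}}(q)<1$. For at most $\Delta$ nonnegative terms,

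$$\Big(\sum_at_a\Big)^q\le\sum_at_a^q+C\sum_{a\ne a'}t_a^{q-1}t_{a'}.$$

Together with $\hat v\le V/|\lambda|^2$, this gives

$$\langle\hat v^q\rangle\le M_\lambda(q)\langle\hat v^q\rangle+C\langle\hat v^q\rangle^{1-1/q}\langle\hat v\rangle .$$

Thus $\langle\hat v^q\rangle\le C\langle\hat v\rangle^q$ near the boundary, and $\langle\hat v\rangle$ is bounded by Paley–Zygmund. It follows that $v\le V/|\lambda|^2$ is bounded in $L^q$. Its first two moments converge, and (S14) gives Eq. (9). ∎

## S6. THE HIGH CONNECTIVITY LIMIT

*Proof of Theorem 4.* For large $c$ we have $\lambda\in\Omega$. Divide $H$ by $\lambda_{\rm b}$, which only rescales $\hat u$. Then $\rho=|z|^2$ and the squared weights are $\tilde J^2/c$. We may assume that $p\le2$. Since $\langle\hat v\rangle=1$, the von Bahr–Esseen inequality [23] gives

$$\langle|V_k-k/c|^p\rangle\le Ck\,c^{-p}\langle\hat v^p\rangle. \tag{S15}$$

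As $\hat v\le V_{K^{\rm out}}/|z|^2$, we obtain $\langle\hat v^p\rangle\le C+Cc^{1-p}\langle\hat v^p\rangle$. This moment is finite by Theorem 1, so it is bounded for large $c$.

By (S15), $V_{K^{\rm out}}-K^{\rm out}/c\to0$ in $L^p$. The same argument shows that $U_k/\langle\hat u\rangle-K^{\rm in}/c\to0$ in $L^p$, for $k=K^{\rm in}$ and for $k=K^{\rm in}-1$.

Take a subsequence along which $\langle\hat u\rangle\to s\in[0,\infty]$. With unbiased marks, Eq. (5) gives

$$1=\Big\langle\frac{K^{\rm in}}c\,\frac{V_{K^{\rm out}}}{|z|^2+U_{K^{\rm in}-1}V_{K^{\rm out}}}\Big\rangle .$$

The integrand is bounded in $L^p$, because the two degrees are independent. The right side would tend to zero if $s=\infty$. Hence $s<\infty$, and

$$1=\Big\langle\frac{\kappa_{\rm in}\kappa_{\rm out}}{|z|^2+s\kappa_{\rm in}\kappa_{\rm out}}\Big\rangle .$$

This expression decreases strictly in $s$, from $|z|^{-2}>1$ to zero. It therefore determines a unique $s>0$, and Eq. (6) shows that $v$ converges in law to $\nu$.

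By uniqueness of Laplace transforms, $\sqrt\nu\,Z$ is Gaussian exactly when $\nu$ is constant. The constant is then positive, and $1/\nu=|z|^2/\kappa_{\rm out}+s\kappa_{\rm in}$ is a sum of independent terms, so both terms are constant. Both rescaled degrees have mean one, so they equal one. The converse is immediate.

Finally, $\nu$ lies between two positive multiples of $\min(\kappa_{\rm out},1/\kappa_{\rm in})$, and $0<\langle\nu\rangle<\infty$. This proves the criterion for the IPR. ∎
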